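# When Dependence Has No Price: Stochastic Submodular Maximization in a Hidden Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive maximization of a monotone submodular utility when item states are correlated through an unobserved environment with $L$ possible values. Under a cardinality constraint, we give a policy that obtains a $1-1/\mathrm e-\varepsilon$ fraction of the optimal adaptive value. It never exceeds the budget, makes no assumption on the state distributions, and runs in time $g(L,\varepsilon)$ times a fixed polynomial. The ratio is best possible even for deterministic items, so a hidden environment costs only running time. We also prove two limits, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under a matroid constraint, the best polynomial-time ratio for fixed $L$ is $L^{-\Theta(1)}$. Under a cardinality constraint, no constant ratio is possible in time polynomial in $L$.

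## 1. Introduction

In stochastic submodular maximization (SSM), each item has a random state that is revealed when the item is picked. A policy picks items one at a time and earns a monotone submodular function of what is revealed. In sensor placement, for example, the state of a sensor is the set of targets it turns out to cover. For independent states, the ratio $1-1/\mathrm e$ is achievable against the optimal adaptive policy (Asadpour and Nazerzadeh 2016, Golovin and Krause 2011). It cannot be improved even for deterministic states unless $\mathrm P=\mathrm{NP}$ (Feige 1998).

Sensors exposed to the same weather are not independent. Motivated by this example, Tang (2019) asked what dependence costs, and gave a non-adaptive policy whose ratio degrades with a *degree of independence* $\kappa$. A shared environment can defeat this approach. Two sensors that watch one target, and work exactly when the weather is good, already have $\kappa=0$.

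A good policy may also need to spend its budget on learning. Suppose one worthless item reveals which of $L$ equally likely environments holds, and each environment makes a different item valuable. With two picks, the optimal policy always succeeds. Non-adaptive policies and adaptive greedy succeed with probability at most $2/L$. Hence the greedy analyses of Golovin and Krause (2011) and Fujii and Sakaue (2019) cannot give a constant ratio here either.

The closest work on this model concerns Pandora's box. Chawla et al. (2021) obtain a constant factor in time $m^{\tilde O(L^2/\Delta^2)}$ for $m$ boxes, provided any two environments are identical or $\Delta$-separated on every box. Other work on dependent items treats covering with explicitly listed realizations (Grammel et al. 2016, Navidi et al. 2020) and certification (Ghuge et al. 2026). For SSM, guessing the environment gives ratio $\Omega(1/L)$. We know of no earlier ratio independent of $L$.

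We show that the optimal ratio $1-1/\mathrm e-\varepsilon$ is attainable under a cardinality constraint for every fixed $L$ (Theorem 1). We also show that matroid constraints, which cost nothing extra for independent items, lose a power of $L$ (Theorem 2).

The difficulty is that an optimal policy decides what to learn according to what it has already covered, and the same picks supply both information and utility. We summarize any such policy by a tree of constant size. Once that tree is guessed, the remaining choices form a polytope on which continuous greedy (Călinescu et al. 2011) loses only $1-1/\mathrm e$.

Guessing a tree of blocks comes from approximation schemes for stochastic knapsack and related problems (Bhalgat et al. 2011, Fu et al. 2018). We also borrow the Gaussian–Poisson decomposition of likelihood ratios (Le Cam 1986), nested conditional distributions (Hoover and Keisler 1984), and color-coding (Alon et al. 1995).

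## 2. Preliminaries

### 2.1. Submodular Function and Poisson Extension

For a monotone submodular $f$, write $f(i\mid R)=f(R\cup\{i\})-f(R)$. For all sets $A,R$,
$$f(A)\le f(R)+\sum_{i\in A}f(i\mid R).\tag{1}$$
For a vector $y\ge0$, let $R_y$ contain each $i$ independently with probability $1-\mathrm e^{-y(i)}$. The *Poisson extension* $F(y)=\mathbb E f(R_y)$ satisfies $\partial_iF(y)=\mathbb Ef(i\mid R_y)$.

**Lemma 1.** (a) Let $A$ be a union of independent random sets of size at most one, and let $y$ be the sum of their expected indicator vectors. Then $\mathbb Ef(A)\ge F(y)$.

(b) Let $\mathcal P$ be an explicit polytope and $p$ a sub-probability vector. For each index $\lambda$, let $f_\lambda$ be monotone submodular with values in $[0,M]$. Let $y_\lambda$ be a linear map with $y_\lambda\ge0$ and $\|y_\lambda\|_1\le M$ on $\mathcal P$. Say that a point of $\mathcal P$ *certifies* $V$ if, at that point,
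$$\sum_\lambda p(\lambda)\Big[f_\lambda(R_\lambda)+\sum_i y_\lambda(i)f_\lambda(i\mid R_\lambda)\Big]\ge V\quad\text{for all sets }R_\lambda.$$
If such a point exists, one can find a point of $\mathcal P$ with $\sum_\lambda p(\lambda)F_\lambda(y_\lambda)\ge(1-1/\mathrm e)V-\rho$ in expectation. The time is polynomial in the input size, $M$ and $1/\rho$.

*Proof:* (a) Replacing each random set by a Poisson(1) number of independent copies produces $R_y$. The expected value is concave in the number of copies, so by Jensen's inequality no replacement increases it.

(b) Let $G=\sum_\lambda p(\lambda)F_\lambda(y_\lambda)$, and let $\omega^*$ certify $V$. Taking $R_\lambda=R_{y_\lambda(\omega)}$ gives $\langle\nabla G(\omega),\omega^*\rangle\ge V-G(\omega)$. Start at $0$ and move for unit time, using as velocity a maximizer of $\langle\nabla G,\cdot\rangle$ over $\mathcal P$. The endpoint lies in $\mathcal P$ and has value at least $(1-1/\mathrm e)V$. Second derivatives of $F_\lambda$ are bounded by $2M$, so polynomially many steps with sampled gradients suffice. $\square$

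### 2.2. Skeletons

A *skeleton* of depth $n$ is a rooted tree whose non-root nodes carry tags from a finite set $\mathcal T$. The edge from $v$ to a child $u$ has weight $p(u\mid v)>0$, with $\sum_up(u\mid v)\le1$. Nodes at depth $n$ are *leaves*. For a leaf $\lambda$, let $p(\lambda)$ be the product of the weights above it. We write $v\preceq u$ if $v$ is $u$ or an ancestor of $u$.

**Lemma 2.** For every $n$, $\mathcal T$ and $\zeta\in(0,1)$, there is a finite computable list of skeletons with the following property. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$ be a filtration with $\mathcal F_0$ trivial, and let $T_t\in\mathcal T$ be $\mathcal F_t$-measurable. Then some skeleton on the list admits a walk from the root such that:

1. Step $t$ is determined by $\mathcal F_t$ and independent coins. It either kills the walk or leads to a node tagged $T_t$.
2. Given $\mathcal F_t$ and the first $t$ steps, a walk at $v$ moves to $u$ with probability exactly $p(u\mid v)$.
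3. The walk is killed with probability at most $\zeta$.

In particular, if $v$ has depth $t$, $v\preceq u$, and $X$ is $\mathcal F_t$-measurable, then
$$\mathbb E[X\mid\text{reach }u]=\mathbb E[X\mid\text{reach }v].\tag{2}$$

*Proof:* Define labels backwards, starting with $\Lambda_n=T_n$. Suppose $\Lambda_{t+1}$ has $K$ possible values. Let $\nu_t$ be its conditional distribution given $\mathcal F_t$, with entries rounded down to multiples of $\zeta/(nK)$. Put $\Lambda_t=(T_t,\nu_t)$ and $\Lambda_0=\nu_0$.

Nodes are sequences of labels, and edge weights are read from the $\nu_t$. Each of the finitely many values of $\Lambda_0$ gives one skeleton. When $\Lambda_{t+1}=c$, the walk follows this label with probability $\nu_t(c)/\Pr[\Lambda_{t+1}=c\mid\mathcal F_t]$ and is killed otherwise. This gives the three properties. Equation (2) follows from the second. $\square$

## 3. Notations and Problem Formulation

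### 3.1. Items and States

There are $m$ items $E$ and a finite set $O$ of states. An unobserved environment $\theta\in[L]$ is drawn from a prior $\mu$. Given $\theta$, the states $\Phi_e\sim\mathcal D_{\theta,e}$ are independent. These distributions are arbitrary and are part of the input. Picking $e$ reveals the *pair* $(e,\Phi_e)$. We write $\mathbb E_\theta$ for expectation in environment $\theta$, and $h^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$.

### 3.2. Utility Function and Problem Formulation

The utility $f:2^{E\times O}\to\mathbb R_{\ge0}$ is monotone submodular and is given by a value oracle. We may assume $f(\emptyset)=0$. Put $f_\theta=\mu_\theta f$, and let $A(\pi)$ be the set of pairs revealed by a policy $\pi$. For a budget $k\le m$, the problem is
$$\mathrm{OPT}=\max_\pi\sum_\theta\mathbb E_\theta f_\theta(A(\pi))\quad\text{subject to }|A(\pi)|\le k\text{ always}.$$
Our proofs allow the $f_\theta$ to be unrelated monotone submodular functions. We suppress routine issues of numerical precision.

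Let $V_\theta=\max_\pi\mathbb E_\theta f_\theta(A(\pi))$. Adaptive greedy approximates $V_\theta$ within $1-1/\mathrm e$ (Golovin and Krause 2011). Its value can be estimated by sampling the sum of its conditional expected marginals, which lies in $[0,kV_\theta]$. So with high probability we can rescale to get $1/3\le\max_\theta V_\theta\le1$. Then $\mathrm{OPT}\ge1/3$, and additive errors suffice.

Independence and submodularity give the following fact.

**(F)** In environment $\theta$, after any history, at most $k$ further picks add at most $1$ to $f_\theta$ in expectation.

### 3.3. Regular and Tilted Instances

**Definition 1.** An instance is *$C$-regular* if, for all $e,\theta,\theta'$,
$$V_\theta\le1,\qquad h^2(\mathcal D_{\theta,e},\mathcal D_{\theta',e})\le C/k,\qquad\mathbb E_\theta f_\theta(\{(e,\Phi_e)\})\le C/k.$$

**Definition 2.** A *$B$-tilted instance* has independent states $\Phi_e\sim Q_e$ and monotone submodular functions $f_1,\dots,f_L$ with values in $[0,B]$. Each pair $i$ has a vector $\ell(i)\in[0,L]^L$, with $\mathbb E\ell(e,\Phi_e)=\mathbf 1$. The payoff of a set of pairs is
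$$U(A)=\sum_\theta\min\{Z_\theta(A),B\}\,f_\theta(A),\qquad Z_\theta(A)=\prod_{i\in A}\ell_\theta(i).$$
The *size* $s(i)=\|\ell(i)-\mathbf 1\|^2+\sum_\theta f_\theta(\{i\})$ must satisfy $\mathbb Es(e,\Phi_e)\le B/k$ for every $e$.

We add $k$ null items to a tilted instance, with $\ell=\mathbf 1$ and no value. Picking one means passing.

## 4. Algorithm Design

Stages 1 and 2 reduce the problem to a tilted instance. Stages 3 and 4 produce a constant number of candidate policies for that instance. We estimate their bounded payoffs by simulation and run the best one on the real items.

### Stage 1: Screening

Fix a small $\sigma>0$. If $k$ is below a constant $k^*(L,\sigma)$, the instance is already $2k^*$-regular and we skip this stage. Otherwise let $n=\lfloor\sigma k/L^2\rfloor$.

For every two environments, pick the $n$ items with the largest $h^2(\mathcal D_{\theta,e},\mathcal D_{\theta',e})$. Call the two environments *far apart* if all $n$ values exceed $2\ln(1/\sigma)/n$. Then, for each $\theta$ in turn, make $n$ adaptive greedy picks for $f_\theta$ as if the environment were $\theta$. This uses at most $\sigma k$ picks.

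Let $\psi$ be the resulting history and $P_\theta(\psi)$ its probability under $\theta$. Discard $\theta$ if either of the following holds.

1. Some unpicked item has expected marginal $f_\theta$-value above $1/(\sigma n)$ under $\theta$.
2. Some $\theta'$ far apart from $\theta$ has $P_{\theta'}(\psi)\ge P_\theta(\psi)$.

If no environment survives, stop. Otherwise continue with the surviving environments, the unpicked items, the budget $k_1=\lfloor(1-\sigma)k\rfloor$, and the utilities
$$\frac{P_\theta(\psi)}{\sum_{\theta'\in[L]}P_{\theta'}(\psi)}\big(f_\theta(\psi\cup\cdot)-f_\theta(\psi)\big).$$
This residual instance is $4L^2/\sigma^2$-regular.

### Stage 2: Change of Measure

Given a $C$-regular instance and a large constant $H$, define
$$Q_e=\frac1L\sum_\theta\mathcal D_{\theta,e},\qquad\ell_\theta(e,o)=\frac{\mathcal D_{\theta,e}(o)}{Q_e(o)},\qquad c_\theta(e)=\mathbb E_\theta\big(f_\theta(\{(e,\Phi_e)\})-H\big)^+,$$
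$$\tilde f_\theta(A)=\min\Big\{H+C,\ \min\{H,f_\theta(A)\}+\sum_{(e,o)\in A}c_\theta(e)\Big\}.$$
These functions are monotone submodular, and the outer minimum is inactive when $|A|\le k$. Section 5.1 shows that $(Q,\ell,\tilde f)$ is $B$-tilted for a large constant $B$. In Stages 3 and 4 we write $f_\theta$ for $\tilde f_\theta$, and $O(\cdot)$ hides constants depending only on $L$ and $B$.

### Stage 3: Continuous Greedy on a Skeleton

*Parameters.* Fix a small $\rho>0$. For a threshold $\eta\le1/4$, put
$$N_0=\lceil B^2/(\eta^2\rho)\rceil,\qquad N_r=N_0\lceil\rho^{-2}\rceil^r\quad\text{for }r\le r^*=\lceil\rho^{-4}\rceil.$$
Choose $\zeta$ sufficiently small in terms of these numbers. This fixes the finite lists of skeletons used below. Then choose $\eta'<\eta$ sufficiently small in terms of those lists.

Starting from $\eta=1/4$ and iterating $\eta\mapsto\eta'$ gives $\lceil B/\rho^2\rceil$ disjoint intervals $(\eta',\eta]$. Finally choose $k_0$ sufficiently large in terms of all of this. We assume $k\ge k_0$ for now, and treat smaller budgets at the end of the section.

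We write $o(1)$ for errors that vanish, uniformly over instances, as $\eta'\to0$ and $k\to\infty$ with the earlier parameters fixed. By the order of the choices, such errors total at most $\rho$ even after summing over all nodes of a skeleton.

Enumerate the interval $(\eta',\eta]$ and a number of blocks $N\in\{N_1,\dots,N_{r^*}\}$. Let $\bar k$ be a multiple of $N_{r^*}$ in $[(1-2\rho)k,(1-\rho)k]$, and let $b=\bar k/N$.

*Splitting a state.* A pair is *large* if $s>\eta$, *medium* if $\eta'<s\le\eta$, and *small* otherwise. An item is *good* if $\mathbb E[s\,\mathbf 1_{\rm medium}]\le\rho/k$.

An item's pair is large with probability at most $q=B/(k\eta)$. We can therefore generate it as follows.

- Draw $Y_e$ from the law of the pair conditioned on not being large.
- Independently, *flag* $e$ with probability $q$. A flagged item also draws a pair $J_e\sim Q_e^*$. Here $Q_e^*=Q_e/q$ on large pairs, and the remaining mass is on a null pair with $\ell=\mathbf 1$ and no value.
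- The true pair is $J_e$ if that is large, and $Y_e$ otherwise.

A policy that sees the true pair can sample the other variables from their conditional law. We therefore let policies see all of them.

Let $\xi_e=\ln\ell(Y_e)\in\mathbb R^L$ and $d_e=\mathbb E\xi_e$. Let $g_e$ be $\xi_e\mathbf 1\{Y_e\text{ small}\}$ minus its mean, and let $\Gamma_e$ be the covariance matrix of $g_e$. For $|x-1|\le1/2$ we have $|\ln x|\le2|x-1|$ and $|\ln x-x+1|\le(x-1)^2$. Together with $\mathbb E\ell=\mathbf 1$, this gives
$$\|d_e\|=O(q),\qquad\|g_e\|\le4\sqrt{\eta'},\qquad\operatorname{tr}\Gamma_e=O(1/k).\tag{3}$$

*The program.* A hat denotes entrywise rounding to the nearest point of $\zeta\mathbb Z\cap[-1/\zeta,1/\zeta]$. Enumerate the skeletons of depth $2N$ from Lemma 2 with the following tags.

- A node $v$ of odd depth is a *block node*, with tag $(\hat d_v,\hat\Gamma_v,\hat W_v)$. These are a vector, a symmetric matrix and a vector. Put $\bar\Gamma_v=\hat\Gamma_v+(2\rho/N)I$.
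- A node $u$ of positive even depth has tag *none*, *several*, or a nonnegative vector $\hat\ell_u$. In the last case it is a *one-flag node*.

Each block node has a nonnegative vector $x_v$ on good items. Each one-flag node has a distribution $z_u$ on the pairs whose $\ell$ rounds to $\hat\ell_u$. The polytope is defined by the following constraints for every block node $v$.

> **P1**
>
> (i) $\sum_ex_v(e)=b$, and $\sum_{v'\preceq v}x_{v'}(e)\le1$ for every $e$.
>
> (ii) $\sum_ex_v(e)d_e$ and $\sum_ex_v(e)\Gamma_e$ are entrywise within $\zeta$ of $\hat d_v$ and $\hat\Gamma_v$.
>
> (iii) $\sum_up(u\mid v)z_u(e,o)\le\beta_1x_v(e)Q_e^*(o)/b$ for every pair $(e,o)$.

The last sum is over one-flag children of $v$, and $\beta_j=\Pr[\mathrm{Bin}(b,q)=j]$.

A leaf is *valid* if its path has no tag *several*. For a valid leaf define
$$\hat Z_\theta(\lambda)=\exp\Big(\sum_{v\preceq\lambda}(\hat d_v+\hat W_v)_\theta\Big)\prod_{u\preceq\lambda}\hat\ell_{u,\theta},\qquad f_\lambda=\sum_\theta\min\{\hat Z_\theta(\lambda),B\}f_\theta.$$
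For other leaves put $f_\lambda=0$. Finally let
$$y_\lambda(i)=\mathbf 1\{i\text{ small}\}\sum_{v\preceq\lambda}\sum_ex_v(e)\Pr[Y_e=i]+\sum_{u\preceq\lambda}z_u(i).$$
If P1 is feasible, apply Lemma 1(b) to obtain a point $(x,z)$.

### Stage 4: Rounding the Fractional Solution

Draw independent uniform numbers $a_e\in[0,1)$. For each block node put
$$S_v=\Big\{e:\sum_{v'\prec v}x_{v'}(e)\le a_e<\sum_{v'\preceq v}x_{v'}(e)\Big\}.$$
These sets are disjoint along every path.

> **Algorithm 1.** Start at the root with $W=0$, and repeat $N$ times.
>
> 1. Among the children $v$ with $\hat W_v=\hat W$, move to one with probability proportional to its edge weight.
> 2. Pick $S_v$. Set $W=\sum_{e\in S_v}g_e+G$, where $G$ is a fresh centered Gaussian with covariance $\bar\Gamma_v-\sum_ex_v(e)\Gamma_e$.
> 3. If $S_v$ has no flag, move to a child tagged *none*, with probability proportional to its edge weight. If it has exactly one flag, with $J_e=i$, move to a one-flag child $u$ with probability proportional to $p(u\mid v)z_u(i)$.
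>
> Stop if a block has several flags, if no child is eligible, or if the next block would exceed the budget.

We take $L\zeta\le\rho/(2N)$. By (ii), the covariance in step 2 is then positive definite and has trace $O(\rho/N)$.

### Small Budgets

If $k<k_0$, color the items independently and uniformly with $\lceil k^2/\rho\rceil$ colors. Choose $\zeta$ small in terms of $k_0$ and $\rho$. The tag of a pair is its item's color together with $\hat\ell$. Enumerate skeletons of depth $k$.

Each internal node $v$ has a distribution $x_v$ on items. Each non-root node $u$ has a distribution $z_u$ on pairs bearing its tag. The constraints are
$$\sum_up(u\mid v)z_u(e,o)\le x_v(e)Q_e(o).\tag{4}$$
A leaf is valid if the colors on its path are distinct. Define $f_\lambda$ as before with $\hat Z_\theta(\lambda)=\prod_{u\preceq\lambda}\hat\ell_{u,\theta}$, let $y_\lambda=\sum_{u\preceq\lambda}z_u$, and apply Lemma 1(b).

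At node $v$, the policy draws $e\sim x_v$ and stops if its color has been used. Otherwise it picks $e$, sees $o$, and moves to $u$ with probability $p(u\mid v)z_u(e,o)/(x_v(e)Q_e(o))$. It stops with the remaining probability.

## 5. Performance Analysis

**Theorem 1.** For every $L$ and $\varepsilon>0$, the policy of Section 4, with suitable constants, picks at most $k$ items and has expected utility at least $(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$. Its running time is $g(L,\varepsilon)$ times a fixed polynomial in the input size.

The budget and time bounds hold by construction. The utility bound rests on the following statement.

**Proposition 1.** On a $B$-tilted instance with optimal expected payoff $U^*$, one of the candidate policies has expected payoff at least $(1-1/\mathrm e)U^*-O(\rho^{1/4})$.

### 5.1. Proof of Theorem 1 from Proposition 1

In Steps 1 and 2, hidden constants depend only on $L$.

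*Step 1: Reducing the budget to $k_1$ costs $O(\sigma^{1/4})$.* Run an optimal policy, and mark each step as skipped independently with probability $2\sigma$. In process I all states are real. In process II, a skipped state is drawn from its predictive distribution given the transcript, computed under a uniform prior on environments. Process II can be run without picking the skipped items.

By the chain rule, the Kullback–Leibler divergence of I from II, averaged over $\theta$, equals $2\sigma$ times the mutual information between a uniform environment and the transcript. It is therefore at most $2\sigma\ln L$. By Pinsker's inequality, under each $\theta$ the processes can be coupled to agree outside an event of probability $O(\sqrt\sigma)$. For $k\ge k^*$, this event can also include all runs that keep more than $k_1$ steps.

Let $M$ be the sum, over kept steps, of the item's expected marginal $f_\theta$-value under $\theta$, relative to the earlier kept pairs. In either process, $\mathbb E_\theta M$ is the expected utility of the kept pairs. In process I, submodularity makes this at least $1-2\sigma$ times the utility of the full run.

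By (F), every remaining part of the sum $M$ has conditional expectation at most $1$. Expanding the square gives $\mathbb E_\theta M^2\le2\mathbb E_\theta M\le2$. By Cauchy–Schwarz, the exceptional event contributes $O(\sigma^{1/4})$. So process II, stopped after $k_1$ picks, has value at least $\mathrm{OPT}-O(\sigma^{1/4})$.

*Step 2: Discarding environments costs $O(\sigma)$.* If the first discarding rule applies to $\theta$, each of its $n$ greedy picks had expected marginal above $1/(\sigma n)$. By (F) and Markov's inequality, this has probability at most $\sigma$ under $\theta$.

If $\theta$ and $\theta'$ are far apart, then
$$\Pr_\theta[P_{\theta'}(\psi)\ge P_\theta(\psi)]\le\sum_\psi\sqrt{P_\theta(\psi)P_{\theta'}(\psi)}\le\Big(1-\frac{\ln(1/\sigma)}n\Big)^n\le\sigma.$$
The middle inequality holds because $\psi$ includes the states of the $n$ items chosen for these two environments. Thus $\theta$ is discarded with probability at most $L\sigma$ under $\theta$. By (F), ignoring discarded environments loses at most $L^2\sigma$.

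After screening, one could still run the optimal policy for budget $k_1$, reusing observed states. Let $V_0$ be the value collected in Stage 1 and $\mathrm{OPT}_\psi$ the residual optimum. Then
$$V_0+\sum_\psi\sum_\theta P_\theta(\psi)\,\mathrm{OPT}_\psi\ge\mathrm{OPT}-O(\sigma^{1/4}).\tag{5}$$

*Step 3: The change of measure costs arbitrarily little.* Fix a $C$-regular instance, a policy and an environment $\theta$. Let $w_t$ be the singleton $f_\theta$-value of the $t$-th pair, and put
$$X=\mathbb E_\theta\sum_t(w_t-H)^+=\mathbb E_\theta\sum_{e\text{ picked}}c_\theta(e),\qquad X'=\mathbb E_\theta(f_\theta(A)-H)^+.$$

Let $\tau$ be the first time the utility exceeds $\sqrt H$. Such a time exists with probability at most $1/\sqrt H$, so by (F) later gains contribute at most $1/\sqrt H$. At time $\tau$, the excess over $H$ is at most $(w_\tau-H)^++\sqrt H\,\mathbf 1\{f_\theta(A)>H\}$. Hence $X'\le X+2/\sqrt H$.

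Conversely, let $X^*$ be the maximum of $X$ over policies. A first $t$ with $w_t>H$ exists with probability at most $1/H$, and its contribution to $X$ is at most $X'$. Hence $X\le X'+X^*/H$. Since $X'\le1$, we get $X^*\le2$ for $H\ge2$. Altogether,
$$|\mathbb E_\theta f_\theta(A)-\mathbb E_\theta\tilde f_\theta(A)|=|X-X'|\le2/\sqrt H.$$

Next, $\mathbb E_\theta\tilde f_\theta(A)=\mathbb E_Q[Z_\theta(A)\tilde f_\theta(A)]$. Convexity gives $h^2(\mathcal D_{\theta,e},Q_e)\le C/k$. Since $\ell_\theta\le L$, it follows that $\mathbb E_Q(\ell_\theta-1)^2\le4LC/k$, and so $\mathbb E_QZ_\theta^2\le\mathrm e^{4LC}$. Truncating $Z_\theta$ at $B$ therefore costs at most $(H+C)\mathrm e^{4LC}/B$.

The pointwise bound $Q_e\le2\mathcal D_{\theta,e}+2(\sqrt{Q_e}-\sqrt{\mathcal D_{\theta,e}})^2$ gives
$$\mathbb E_Q\tilde f_\theta(\{(e,\Phi_e)\})\le2C(1+H+C)/k.$$
So for large $H$, and then large $B$, the instance is $B$-tilted and every policy's payoff is arbitrarily close to its true value.

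Choose $\sigma,H,B,\rho$ in this order. Proposition 1 yields $(1-1/\mathrm e)\mathrm{OPT}_\psi$ on each residual instance, up to an arbitrarily small additive error. The weights in (5) sum to $L$ and $\mathrm{OPT}\ge1/3$, so the theorem follows. $\square$

### 5.2. Proof of Proposition 1 for Small Budgets

Pad an optimal policy to exactly $k$ picks. Averaged over colorings, its run repeats a color with probability at most $\rho$.

Apply Lemma 2 to its sequence of tags. Let $x_v$ be the law of the next item given that the walk reaches $v$. Let $z_u$ be the law of the latest pair given that it reaches $u$. These satisfy (4). By (1) and (2), they certify the expectation of $f_\lambda(A)$ over surviving walks. Averaged over colorings, this is at least $U^*-O(\rho)$.

For any feasible $(x,z)$, the rounded policy reaches a valid leaf $\lambda$ with probability exactly $p(\lambda)$. Given that leaf, its pairs are independent with laws $z_u$, and $|Z_\theta-\hat Z_\theta(\lambda)|\le\rho$. Lemma 1 completes the proof. $\square$

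### 5.3. Proof of Proposition 1 for Large Budgets

We first delay the optimal policy's reactions to large pairs. We then extract a skeleton and a certifying point from it, and finally analyze the rounding.

**Lemma 3.** Suppose pairs are generated sequentially, and some are declared *extra* before their states are drawn from $Q_e$. If the expected number of extra pairs is $O(\rho k)$, deleting them changes the expected payoff by $O(\rho^{1/4})$.

*Proof:* Their expected total size is $O(\rho)$, which bounds the change in each $f_\theta$. There are more than $\sqrt\rho\,k$ of them with probability $O(\sqrt\rho)$. The product $Z'$ of $\ell_\theta$ over at most the first $\sqrt\rho\,k$ of them has mean $1$ and variance at most $\mathrm e^{B\sqrt\rho}-1$. Now use $|\min\{ZZ',B\}-\min\{Z,B\}|\le B|Z'-1|$. $\square$

**Lemma 4.** For one of the intervals $(\eta',\eta]$, there is a policy $\pi'$ with payoff at least $U^*-O(\rho^{1/4})$ that picks exactly $\bar k$ good items in $N_0$ equal phases. Its choices within a phase do not depend on that phase's flags or flagged pairs.

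*Proof:* An optimal policy $\pi$ reveals pairs of expected total size at most $B$. For one of the intervals, medium pairs contribute at most $\rho^2$. For that interval, $\pi$ picks at most $\rho k$ items that are not good, in expectation.

The policy $\pi'$ simulates $\pi$. If $\pi$ requests an item that is not good, or one already picked by $\pi'$, it receives a fresh private sample from $Q_e$. Otherwise $\pi'$ picks the item and answers $Y_e$. If the simulation ends, $\pi'$ fills the phase with null items.

At the end of a phase, $\pi'$ examines the flags. If some $J_e$ is large, it rewinds the simulation to the first such item and answers $J_e$ instead. The later picks of that phase are *wasted*. After the last phase, the simulation is completed with private samples. Each retained answer has law $Q_e$ given the earlier ones, so the retained run is distributed as a run of $\pi$.

The expected number of wasted picks is at most $kq\cdot k/N_0\le\rho k$. A privately answered step of the retained run concerns an item that is not good, concerns a wasted item, or belongs to the final completion. That completion has length at most $k-\bar k$ plus the number of wasted picks. So there are $O(\rho k)$ private steps in expectation.

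Apply Lemma 3 once to delete the private steps, and once to add the wasted picks. The second application is valid because whether a pick is wasted depends only on earlier picks. $\square$

From now on, let $A$ contain $Y_e$ for every picked item and $J_e$ for every flagged one. The spurious pairs $Y_e$ of flagged items have expected total size $O(q)$, and expected total $\|\xi_e\|$ of order $q\sqrt k$. So this convention changes expected payoffs by $o(1)$.

For a policy that picks only good items,
$$Z_\theta(A)=\exp\Big(\sum_ed_e+\sum_eg_e+r\Big)_\theta\prod_{e\text{ flagged}}\ell_\theta(J_e),\qquad\mathbb E\|r\|^2=O(\rho).\tag{6}$$
The sums are over picked items, and $r$ is the martingale formed by the centered medium parts.

We will use the following consequence twice. Suppose a run with $N$ blocks comes with vectors $W_t$ satisfying
$$\mathbb E\Big\|\sum_tW_t-\sum_eg_e\Big\|^2=O(\rho),\qquad\sum_t\mathbb E\|W_t\|^2=O(1).\tag{7}$$
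Suppose also that a walk records the rounded $W_t$ and the rounded $\ell(J_e)$, and records each block's sum of $d_e$ within $\zeta+o(1)$ per entry. Then
$$\mathbb E\big[\,|U(A)-f_\lambda(A)|\ ;\ \text{the walk ends at a valid leaf }\lambda\,\big]=O(\sqrt\rho).\tag{8}$$
Indeed, $t\mapsto\min\{c\,\mathrm e^t,B\}$ is $B$-Lipschitz for every $c\ge0$, which handles the errors in (6) and (7). The exponent is bounded in probability independently of $\zeta$, and a valid path has at most $N$ flags. So the rounding errors vanish as $\zeta\to0$.

Let $\mathcal N_v(w)$ be the probability that a centered Gaussian with covariance $\bar\Gamma_v$ rounds to $w$.

**Lemma 5.** For some enumerated $N$ and skeleton, P1 has a point that certifies $U^*-O(\rho^{1/4})$. Moreover, for every block node $v$, child $u$ of $v$, and grid point $w$,
$$\sum_{u'\text{ tagged none}}p(u'\mid v)\le\beta_0,\qquad\sum_{v':\,\hat W_{v'}=w}p(v'\mid u)\le\mathcal N_v(w)+o(1).\tag{9}$$

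*Proof: Choosing the blocks.* Divide the picks of $\pi'$ into $N_r$ equal blocks $S_t$, and put $\Gamma^t=\sum_{e\in S_t}\Gamma_e$. Consider the step function on $[0,1]$ whose successive values are $N_r\Gamma^t$. It is bounded by (3), and the function at level $r$ is a local average of the one at level $r+1$.

The differences between consecutive levels are therefore orthogonal, and one of them has expected squared $L^2$ norm $O(\rho^4)$. Let $N$ be the finer of those two levels. At most a $\rho^2$ fraction of adjacent fine blocks cross a coarse boundary, so
$$\sum_{t=2}^N\mathbb E\|\Gamma^t-\Gamma^{t-1}\|=O(\rho^2).\tag{10}$$

*Making the covariance predictable.* Put $W_1=0$. For $t\ge2$, let $\bar\Gamma=\hat\Gamma^{t-1}+(2\rho/N)I$. Add up the $g_e$ of block $t$ in order, stopping before the sum of their covariances would cease to be $\preceq\bar\Gamma$. Then add a fresh Gaussian with the unused covariance. Call the result $W_t$.

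If $\|\Gamma^t-\Gamma^{t-1}\|\le\rho/N$, nothing is omitted and the Gaussian has covariance of trace $O(\rho/N)$. By (10), the expected number of other blocks is $O(\rho N)$. Each of those has omitted and added covariance of trace $O(1/N)$. The omitted and added terms are martingale differences, so (7) holds.

Given the past, $W_t$ is asymptotically Gaussian with covariance $\bar\Gamma$. To see this, take a test function with bounded third derivatives. Evaluate it at the current partial sum plus a Gaussian with the currently unused covariance. By Taylor expansion, each step changes its expectation by $O(\mathbb E\|g_e\|^3)$. By (3), these changes total $O(\sqrt{\eta'})$. There are finitely many possible $\bar\Gamma$, all positive definite, so the probabilities of the rounding cells converge uniformly.

*The skeleton.* Let $\mathcal F_{2t-1}$ contain everything through block $t$, including $W_t$, except that block's flags and flagged pairs. Let $\mathcal F_{2t}$ add those. At time $2t-1$, the tag is the rounding of $(\sum_{e\in S_t}d_e,\Gamma^t,W_t)$. At time $2t$, it is *none* or *several* according to the number of flags, or the rounded $\ell(J_e)$ if there is exactly one.

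Apply Lemma 2, and define
$$x_v(e)=\Pr[e\in S_t\mid\text{reach }v],\qquad z_u=\text{the law of block }t\text{'s flagged pair given that }u\text{ is reached}.$$
Here $v$ has depth $2t-1$ and $u$ has depth $2t$.

Constraint (i) follows from (2) and the disjointness of the blocks. Constraint (ii) follows by averaging. Each block lies within one phase, so given $\mathcal F_{2t-1}$ its $b$ items are flagged independently with probability $q$. This gives (iii) and the first inequality in (9). The Gaussian limit gives the second.

*The certificate.* Some block has several flags with probability at most $N(bq)^2\le\rho$. By Lemma 4 and (8),
$$\sum_\lambda\mathbb E[f_\lambda(A);\text{reach }\lambda]\ge U^*-O(\rho^{1/4}).$$
Fix sets $R_\lambda$ and put $w_\lambda(i)=f_\lambda(i\mid R_\lambda)\le Bs(i)$. Apply (1), and split $\sum_{i\in A}w_\lambda(i)$ into three parts.

- Medium pairs contribute $O(\rho)$ in total.
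- By (2), flagged pairs contribute exactly $\sum_\lambda p(\lambda)\sum_{u\preceq\lambda}\langle z_u,w_\lambda\rangle$.
- For small pairs $Y_e$, let $\bar w_\lambda(e)=\mathbb E[w_\lambda(Y_e);Y_e\text{ small}]$. For fixed $\lambda$, their total minus $\sum_{e\text{ picked}}\bar w_\lambda(e)$ is a martingale with variance $O(\eta')$. Replacing the former by the latter thus costs $o(1)$ over all leaves. By (2), the result is $\sum_\lambda p(\lambda)\sum_{v\preceq\lambda}\langle x_v,\bar w_\lambda\rangle$.

The last two contributions add up to $\sum_\lambda p(\lambda)\langle y_\lambda,w_\lambda\rangle$, as required. $\square$

**Lemma 6.** For the skeleton of Lemma 5 and any point of P1, Algorithm 1 has expected payoff at least $\sum_\lambda p(\lambda)F_\lambda(y_\lambda)-O(\sqrt\rho)$.

*Proof:* By Chebyshev's inequality and (3), every block node satisfies $|S_v|=b+o(k)$ and $\sum_{e\in S_v}d_e=\sum_ex_v(e)d_e+o(1)$, with probability $1-o(1)$. Since $Nb\le(1-\rho)k$, the budget forces a stop with probability $o(1)$.

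Let $W_t$ be the vector used in step 1 of iteration $t$. The difference in (7) consists of the Gaussian additions and the last block's sum of $g_e$. Its second moment is $O(\rho+1/N)=O(\rho)$. Hence (8) applies, and it remains to prove, for each valid leaf,
$$\mathbb E[f_\lambda(A);\text{reach }\lambda]\ge p(\lambda)F_\lambda(y_\lambda)-o(1).\tag{11}$$

Fix $\lambda$, and reveal all the sets $S_v$ on its path, whether or not the walk follows that path. Items are assigned to these blocks independently. We need three facts about this experiment.

First, consider the flags. By the Poisson approximation bound, they are within total variation $O(kq^2)=o(1)$ of the following model. Each block independently has $\mathrm{Bin}(b,q)$ flags, and its flagged pairs are independent with law $\sum_ex_v(e)Q_e^*/b$.

Second, condition on any configuration with at most $N$ flags. The array of block assignments and pairs $Y_e$ can be coupled to an unconditioned array so that at most $N+kq$ items differ in expectation. Each such item changes the $W_t$ by $O(\sqrt{\eta'})$ and the value of the small pairs by $O(\eta')$. So the conditioning has effect $o(1)$ on both.

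Third, in the unconditioned array, the vectors computed in step 2 have block-diagonal joint covariance with blocks $\bar\Gamma_v$. By (3) and the central limit theorem, they are asymptotically independent Gaussians. Let $A_{\rm s}$ be the set of small pairs $Y_e$ on the path. For any fixed set $J$, the Efron–Stein inequality gives $\operatorname{Var}f_\lambda(J\cup A_{\rm s})=O(\eta')$. We may therefore replace this value by its mean at cost $o(1)$.

Now compute the chance of following $\lambda$ in this limiting model. By (9), each Gaussian transition and each no-flag transition has probability at least its edge weight, up to $o(1)$. By (iii), the probability of seeing the single flagged pair $i=(e,o)$ at $v$ and moving to $u$ is
$$\frac{\beta_1x_v(e)Q_e^*(o)}b\cdot\frac{p(u\mid v)z_u(i)}{\sum_{u'}p(u'\mid v)z_{u'}(i)}\ge p(u\mid v)z_u(i).$$
Thus the left side of (11) is at least $p(\lambda)\,\mathbb Ef_\lambda(J\cup A_{\rm s})-o(1)$. Here $J$ consists of independent draws from the $z_u$ on the path, independent of $A_{\rm s}$. Lemma 1(a) gives (11). $\square$

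Lemmas 5, 1(b) and 6 prove Proposition 1 for large budgets. This completes the proof of Theorem 1.

## 6. Matroid Constraints and Many Environments

**Theorem 2.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even for additive utilities.

(a) There is a $c>0$ such that, for every sufficiently large fixed $L$, no polynomial-time policy has ratio $L^{-c}$ under a graphic matroid constraint.

(b) Under a cardinality constraint, no policy whose running time is polynomial in the input size and $L$ has a constant ratio.

*Proof:* We use the gap theorem for three-dimensional matching (Petrank 1994). An instance has three sets of $n$ points and $T$ triples, with each point in a bounded number of triples. For some $\delta>0$, it is NP-hard to distinguish instances with a perfect matching (*yes*) from those whose matchings all have size at most $(1-\delta)n$ (*no*).

We may assume that every point lies in a triple. After duplicating triples, we may also assume $2n\le T=O(n)$. For a set $S$ of triples, let $\operatorname{cov}_j(S)$ count the points it covers on side $j$. Deleting at most $\sum_j(|S|-\operatorname{cov}_j(S))$ triples leaves a matching. So in a no-instance,
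$$\sum_{j=1}^3\big(|S|-\operatorname{cov}_j(S)\big)\ge|S|-(1-\delta)n.\tag{12}$$

We also use a product principle, as in Nisan et al. (1999). Suppose independent copies of a problem have separate constraints, and their nonnegative rewards are multiplied. Then the optimum is the product of the optima. This holds because the product of the optimal continuation values is a supermartingale under any interleaving.

*(a)* Build a graph whose vertices are a root and the triples. Join the root to every triple by a *spoke*. For each side $j$, let $E_j$ contain, for every point on that side, a path through the triples containing the point. Then $|E_j|=T-n$, and a set $S$ of spokes satisfies
$$\operatorname{rank}(S\cup E_j)=T-n+\operatorname{cov}_j(S).\tag{13}$$

The environment $(j,a,b_1,b_2,b_3)$ is uniform on $[3]\times[K]^4$. Each edge independently *responds* with probability $1/n$ and is blank otherwise. A responding spoke shows $(j,a)$, and a responding edge of $E_i$ shows $b_i$. The policy picks a forest and then guesses $(a,b_j)$.

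Call a run *informed* if it sees a responding spoke and a responding edge of $E_j$. An informed run can guess correctly. Uninformed runs add at most $1/K$ to the success probability.

Let $t_0$ be the position of the first response among the picked spokes, and $t_i$ the corresponding position within $E_i$. These can be drawn in advance as independent geometric variables. Being informed requires
$$t_j\le T-n\quad\text{and}\quad t_0+t_j\le T.\tag{14}$$
Let $v$ be the probability of (14).

In a yes-instance, pick spokes until one responds, starting with a perfect matching. Then extend the forest within $E_j$. By (13), this policy is informed whenever (14) holds.

In a no-instance, consider the event
$$(1-\delta/2)n\le t_0\le n,\qquad T-n-\delta n/6<t_i\le T-n\quad(i=1,2,3).$$
It implies (14), and for large $n$ its probability is at least a constant $c_0>0$. Condition on all randomness except $j$. A run with fewer than $t_0$ spokes is uninformed. Otherwise, the set $S$ of the first $t_0$ spokes does not depend on $j$.

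By (12), some side $i$ has $t_0-\operatorname{cov}_i(S)\ge\delta n/6$. If $j=i$, then (13) leaves room for fewer than $t_j$ edges of $E_j$, and the run is uninformed. Taking $K=\lceil6/c_0\rceil$, the success probability is at most
$$v-c_0/3+1/K\le v(1-c_0/6).$$

Now take $R$ disjoint independent copies. Add $K^{2R}$ parallel edges between two new vertices, one for each tuple of guesses. Such an edge has value $1$ if all its guesses are correct, and all other pairs have value $0$. A forest contains at most one of these edges.

There are $(3K^4)^R$ environments. By the product principle, the optimum is at least $v^R\ge c_0^R$ in a yes-instance and at most $v^R(1-c_0/6)^R$ in a no-instance. Taking the largest $R$ with $(3K^4)^R\le L$ gives a gap of $L^{\Omega(1)}$. Simulating a policy with a better ratio would distinguish the two cases.

*(b)* In one copy, the environment is a uniform point together with a uniform secret in $[K]$. The items are the triples. A triple reveals the secret if it contains the point, and is blank otherwise. Let $\tau$ be the number of picks until the secret is revealed.

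In a yes-instance, $\tau$ can be made uniform on $[n]$. In a no-instance, (12) gives $\Pr[\tau\le t]\le\min\{t/n,1-\delta/3\}$ for $t\le n$. Hence $\mathbb E\min\{\tau/n,1\}\ge1/2+2c_1$, where $c_1=\delta^2/36$. By Hoeffding's lemma,
$$\mathbb E\,\mathrm e^{-4c_1\tau/n}\le\exp\big(-4c_1(1/2+2c_1)+2c_1^2\big).$$

Take $R$ copies, budget $k=\lfloor(1/2+c_1)Rn\rfloor$, and $K=kR$. Add one item for each tuple of secrets, worth $1$ if it is correct. For constant $R$, the instance and $L=(3nK)^R$ have polynomial size.

For large $R$ and $n$, a yes-instance has optimum at least $1/2$ by Chebyshev's inequality. In a no-instance, we may treat all guesses as receiving the answer "wrong", since nothing after a correct guess matters. The product principle and Markov's inequality show that all secrets are revealed within the budget with probability at most $\mathrm e^{-2c_1^2R}$. Guessing an unrevealed secret adds at most $k/K=1/R$. The gap is unbounded as $R$ grows. $\square$

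Under a matroid constraint, one can guess the environment uniformly and run a constant-factor algorithm for independent items, such as Tang's with $\kappa=1$. This has ratio $\Omega(1/L)$, which gives the following.

**Corollary 1.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio for SSM with a matroid constraint and a fixed, sufficiently large number $L$ of environments is $L^{-\Theta(1)}$.

## 7. Conclusion

The price of a hidden environment depends on the constraint. Under a cardinality constraint it affects only the running time, although the adaptivity gap grows linearly in $L$. Under a matroid constraint it costs a power of $L$ in the ratio.

Our function $g(L,\varepsilon)$ grows at least like a tower, so Theorem 1 settles approximability without giving a practical algorithm. We leave open a smaller $g$, the exact exponent in Corollary 1, and the cases of knapsack and partition matroid constraints.
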